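# Rademacher Bounds for Matrix-valued Kernel Learning by Flipping One Sign

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the Rademacher complexity theorem of Sindhwani, Minh and Lozano for $l_p$-regularized dictionaries of matrix-valued kernels. The argument reverses a single Rademacher sign and telescopes the resulting difference of two products. It works directly in Hilbert space and treats odd and even moments alike. It needs no multinomial expansion, Stirling estimate or quoted Khintchine–Kahane inequality. All three parts of the theorem follow from one inequality, with the constant $23/22$ replaced by $1$.

## 1 Introduction

Suppose that a function $f:\mathcal X\to\mathbb R^n$ is to be learned as a sum of $m$ components, each taken from its own vector-valued Reproducing Kernel Hilbert Space (RKHS), under an $l_p$ constraint on the component norms. The statistical price of a large dictionary is measured by the Rademacher complexity of this class. Sindhwani, Minh and Lozano [11, Theorem 3.1] bound it by the traces of the Gram matrices, and show that it grows at most like $\sqrt{\log m}$ when $p=1$.

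Such bounds reduce quickly to a moment estimate for a random signed sum in a Hilbert space, and this estimate is where the work lies. In kernel learning it has been obtained in two ways:

- Cortes, Mohri and Rostamizadeh [2] expand a power of a quadratic form, discard terms by parity, and compare two families of multinomial coefficients using Stirling's formula. The constant $23/22$ comes from this comparison.
- Kloft and Blanchard [4] give a shorter argument by quoting the Hilbert-space Khintchine–Kahane inequality. That inequality is the moment estimate itself, so its proof must be added to theirs.

This note contributes the following:

- We prove the moment estimate in one paragraph from the triangle, Hölder and Jensen inequalities. The sign flip is adapted from the method of exchangeable pairs [1, 6, 12].
- We deduce the entire theorem of [11], for general and for separable kernels, from a single bound.
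- We show that the moment estimate is equivalent to the complexity bound, so every proof must establish it. Our argument gives its best constant at every even exponent.

Complete proofs are in the Supplementary Material (Section 5). The proof of the theorem consists of Sections 5.1 and 5.2.

## 2 Vector-valued RKHS Dictionaries & Rademacher Sums

Let $\vec k_1,\dots,\vec k_m$ be $n\times n$ matrix-valued kernels on $\mathcal X$, with real RKHSs $\mathcal H_1,\dots,\mathcal H_m$. The only fact we need about these spaces is their defining reproducing property [8]:

$$\mathbf y^Tg(\mathbf x)=\langle g,\vec k_j(\cdot,\mathbf x)\mathbf y\rangle_{\mathcal H_j},\qquad g\in\mathcal H_j,\quad \mathbf y\in\mathbb R^n.\tag{1}$$

Fix a sample $\mathbf x_1,\dots,\mathbf x_l$. Let $\vec{\mathbf K}_j$ be the $nl\times nl$ Gram matrix of $\vec k_j$, and put

$$u_j=\sqrt{\operatorname{trace}(\vec{\mathbf K}_j)},\qquad \mathbf u=(u_1,\dots,u_m).$$

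**Hypothesis Class**: For $1\le p\le\infty$ and $\lambda>0$, let

$$\mathcal H^p_\lambda=\Big\{\sum_{j=1}^m f_j\;:\;f_j\in\mathcal H_j,\ \ \big\|(\|f_1\|_{\mathcal H_1},\dots,\|f_m\|_{\mathcal H_m})\big\|_p\le\lambda\Big\}.$$

Throughout, $q$ is defined by $1/p+1/q=1$. The empirical Rademacher complexity is

$$\hat R_l(\mathcal H_\lambda^p)=\frac1l\,\mathbb E\sup_{f\in\mathcal H^p_\lambda}\sum_{i=1}^l\boldsymbol\sigma_i^Tf(\mathbf x_i),$$

where the $nl$ coordinates of $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_l\in\{-1,1\}^n$ are independent uniform signs.

**Separable Case**: This means that $\vec k_j=k_j\mathbf L$, where the scalar kernels satisfy $\sup_{\mathbf x}k_j(\mathbf x,\mathbf x)\le\kappa$ and $\mathbf L$ is a fixed positive semi-definite matrix with $\operatorname{trace}(\mathbf L)\le\tau$.

**Rademacher Sums**: For vectors $v_1,\dots,v_N$ in a real Hilbert space and independent uniform signs $\sigma_1,\dots,\sigma_N$, we write

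$$S=\sum_{a=1}^N\sigma_av_a,\qquad u=\Big(\sum_{a=1}^N\|v_a\|^2\Big)^{1/2}.\tag{2}$$

Zeroth powers are always read as $1$.

## 3 Bounding Complexity over a Vector-valued RKHS Dictionary

### 3.1 A Moment Recursion

The idea is to write $\|S\|^{s+1}=\langle S,\|S\|^{s-1}S\rangle$ and expand only the first copy of $S$. The second argument is a product of $s$ factors, and reversing $\sigma_a$ moves each factor by at most $2\|v_a\|$. The constant in the following result is simply the number of factors.

**Proposition 1** (Moment Recursion). *For every sum as in Eqn. 2 and every integer $s\ge1$,*

$$\mathbb E\|S\|^{s+1}\le s\,u^2\,\mathbb E\|S\|^{s-1}.\tag{3}$$

*Consequently, $\mathbb E\|S\|^r\le(\sqrt s\,u)^r$ for all real $1\le r\le s+1$.*

The proof is in Section 5.1.

### 3.2 Rademacher Complexity Results

Applying Proposition 1 once in each RKHS gives the main result. Parts (A)–(C) are those of [11, Theorem 3.1], where they are stated with $\eta_0=23/22$.

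**Theorem 3.1.** *Let $1\le p\le\infty$. For every integer $s\ge1$ and every real $r$ with $1\le r\le\min(q,s+1)$,*

$$\hat R_l(\mathcal H^p_\lambda)\le\frac{\lambda}{l}\sqrt s\,\|\mathbf u\|_r.\tag{4}$$

*In particular, the following hold with $\eta_0=1$.*

*(A) For every $p$,*

$$\hat R_l(\mathcal H^p_\lambda)\le\frac{\lambda\|\mathbf u\|_1}{l},\qquad\text{and in the separable case}\qquad \hat R_l(\mathcal H^p_\lambda)\le\lambda m\sqrt{\frac{\kappa\tau}{l}}.$$

*(B) If $q\in\mathbb N$,*

$$\hat R_l(\mathcal H^p_\lambda)\le\frac\lambda l\sqrt{\eta_0q}\,\|\mathbf u\|_q,\qquad\text{and in the separable case}\qquad \hat R_l(\mathcal H^p_\lambda)\le\lambda m^{1/q}\sqrt{\frac{\eta_0q\kappa\tau}{l}}.$$

*(C) If $p=1$, then $\hat R_l(\mathcal H^1_\lambda)\le\frac\lambda l\sqrt{\eta_0r}\,\|\mathbf u\|_r$ for every $r\in\mathbb N$. In the separable case,*

$$\hat R_l(\mathcal H^1_\lambda)\le\begin{cases}\lambda\sqrt{\eta_0\kappa\tau/l},&m=1,\\[2pt]\lambda\sqrt{\eta_0e\lceil2\ln m\rceil\kappa\tau/l},&m>1.\end{cases}$$

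The proof is in Section 5.2. Taking $r=q$ and $s=\lfloor q\rfloor$ shows that (B) in fact holds for every finite real $q\ge1$.

One might hope to shorten the argument by avoiding the moment estimate altogether. The next result, which is not used in proving the theorem, shows that the theorem already implies such an estimate.

**Proposition 2** (Equivalence and Best Constants). *For $1\le q<\infty$ and $c>0$, the following are equivalent:*

*(i) $\hat R_l(\mathcal H^p_\lambda)\le c\lambda\|\mathbf u\|_q/l$ for all dictionaries and samples.*

*(ii) $\mathbb E\|S\|^q\le(cu)^q$ for all sums as in Eqn. 2.*

*When $q$ is an even integer, the least such $c$ is $(1\cdot3\cdots(q-1))^{1/q}$, the constant obtained by iterating Eqn. 3.*

The proof is in Section 5.3.

## 4 Related work and Conclusion

The theorem is due to [11], which extends the scalar bounds of [2]. The reduction to moments by Hölder's and Jensen's inequalities appears in [2, 4], and we use it unchanged. The shortest earlier argument we know is that of Kloft and Blanchard [4]. It is written for scalar kernels but carries over to matrix-valued ones, and it already removes the factor $23/22$ and allows real exponents. Our contribution is therefore the proof rather than the constant. Maurer and Pontil [7] take another route, through the bounded difference inequality and integration of tails. Their method covers infinite dictionaries, at the price of larger constants.

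The moment bound in Proposition 1 is a form of Khintchine's inequality, whose best scalar constants are known [3]. The version quoted in [4] comes from [5], where it rests on hypercontractivity, that is, on a two-point inequality followed by induction over the summands. The usual textbook proofs first treat scalar sums, by expanding even moments or estimating an exponential moment, and then transfer the result to Hilbert space. Martingale proofs rely on second-derivative estimates for powers of a norm [9, 10]. The proof below needs no expansion of even moments, calculus, induction over summands, or transfer from scalars.

The sign flip comes from Stein's method of exchangeable pairs, which was used for moment inequalities by Chatterjee [1] and, for matrices, by Mackey et al. [6]. The closest argument is Tropp's [12, Section 4]. He bounds even trace moments by flipping one sign, telescoping a difference of matrix powers and applying a trace inequality. Our adaptation is to telescope $\|S\|^{s-1}S$, counting each copy of the norm as a separate factor. The triangle inequality then controls every factor, so no trace inequality is needed and the parity of $s$ plays no role. This makes a single computation sufficient for all the exponents in Theorem 3.1.

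## 5 Supplementary Material

### 5.1 Proof of Proposition 1

Fix an index $a$, and let $S'$ be $S$ with $\sigma_a$ reversed. Put

$$X=\|S\|,\qquad Y=\|S'\|,\qquad P=X^{s-1}S,\qquad P'=Y^{s-1}S'.$$

We have $|X-Y|\le\|S-S'\|=2\|v_a\|$. Replacing the $s$ factors of $P$ by those of $P'$ one at a time therefore gives

$$\|P-P'\|\le2\|v_a\|\sum_{t=0}^{s-1}X^{s-1-t}\,Y^{t}.$$

The flip preserves the joint law of the signs. Hence $\mathbb E[\sigma_aP]=-\mathbb E[\sigma_aP']$, and $Y$ has the same law as $X$. By Hölder's inequality, each of the $s$ terms in the sum has mean at most $\mathbb EX^{s-1}$. Thus

$$\big\|\mathbb E[\sigma_aP]\big\|=\tfrac12\big\|\mathbb E[\sigma_a(P-P')]\big\|\le s\,\|v_a\|\,\mathbb EX^{s-1}.$$

This holds for every $a$, so

$$\mathbb EX^{s+1}=\mathbb E\langle S,P\rangle=\sum_a\big\langle v_a,\mathbb E[\sigma_aP]\big\rangle\le s\,u^2\,\mathbb EX^{s-1},$$

which is Eqn. 3.

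For the consequence, let $M=(\mathbb EX^{s+1})^{1/(s+1)}$. Jensen's inequality gives $\mathbb EX^r\le M^r$ for $0\le r\le s+1$. Taking $r=s-1$ in Eqn. 3 yields $M^{s+1}\le su^2M^{s-1}$, so $M\le\sqrt s\,u$. ∎

### 5.2 Proof of Theorem 3.1

Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^n$, and set

$$S_j=\sum_{i=1}^l\vec k_j(\cdot,\mathbf x_i)\boldsymbol\sigma_i=\sum_{i=1}^l\sum_{b=1}^n\sigma_{ib}\,\vec k_j(\cdot,\mathbf x_i)\mathbf e_b .$$

This is a Rademacher sum in $\mathcal H_j$. By Eqn. 1, the squared norms of its coefficients are the diagonal entries of $\vec{\mathbf K}_j$, so they add up to $u_j^2$.

Write $f\in\mathcal H^p_\lambda$ as $\sum_jf_j$, as in the definition of the class. Eqn. 1, Hölder's inequality and $r\le q$ give

$$\sum_i\boldsymbol\sigma_i^Tf(\mathbf x_i)=\sum_j\langle f_j,S_j\rangle\le\lambda\big\|(\|S_j\|)_{j=1}^m\big\|_q\le\lambda\Big(\sum_j\|S_j\|^r\Big)^{1/r}.\tag{5}$$

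Take the supremum over $f$ and then the expectation. By Jensen's inequality and Proposition 1,

$$l\,\hat R_l(\mathcal H^p_\lambda)\le\lambda\Big(\sum_j\mathbb E\|S_j\|^r\Big)^{1/r}\le\lambda\sqrt s\,\|\mathbf u\|_r.$$

This is Eqn. 4. Choosing $s=r$ equal to $1$, to $q$, or to an arbitrary positive integer gives the general bounds in (A), (B) and (C), respectively.

In the separable case, $u_j^2=\operatorname{trace}(\mathbf L)\sum_ik_j(\mathbf x_i,\mathbf x_i)\le l\kappa\tau$. Hence $\|\mathbf u\|_r\le m^{1/r}\sqrt{l\kappa\tau}$, which completes (A) and (B). For (C), take $r=1$ if $m=1$. If $m>1$, take $r=\lceil2\ln m\rceil$, for which $m^{1/r}\le\sqrt e$. ∎

### 5.3 Proof of Proposition 2

Statement (ii) implies (i) by Eqn. 5 with $r=q$ and Jensen's inequality.

Conversely, assume (i) and fix $v_1,\dots,v_N$. Let $n=1$ and $\mathcal X=\{1,\dots,m\}\times\{1,\dots,N\}$, and let the sample consist of all points of $\mathcal X$. Define the positive semi-definite kernels

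$$k_j\big((i,a),(i',b)\big)=\begin{cases}\langle v_a,v_b\rangle,&i=i'=j,\\0,&\text{otherwise.}\end{cases}$$

Then $u_j=u$ for all $j$, and $\|S_1\|,\dots,\|S_m\|$ are independent copies of $\|S\|$. With $r=q$, equality is attained in Eqn. 5 by taking each $f_j$ to be a suitable nonnegative multiple of $S_j$. Thus (i) reads

$$\mathbb E\Big(\frac1m\sum_{j=1}^m\|S_j\|^q\Big)^{1/q}\le cu.$$

Let $m\to\infty$. The law of large numbers and bounded convergence give (ii).

For even $q$, applying Eqn. 3 with $s=q-1,q-3,\dots,1$ gives $\mathbb E\|S\|^q\le1\cdot3\cdots(q-1)\,u^q$. For the matching lower bound, take $v_1=\dots=v_N=N^{-1/2}\in\mathbb R$, so that $u=1$. By the central limit theorem, $\liminf_N\mathbb E|S|^q$ is at least the $q$-th moment of a standard Gaussian, which is $1\cdot3\cdots(q-1)$. ∎
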